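# Shortest Path Interdiction with Heterogeneous Randomized Actions: The Exact Cost of Independence and the Value of Shared Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In randomized shortest path interdiction, a leader deploys actions at random and a follower takes a path of least expected cost. Holzmann and Smith (2021) let the actions randomize independently, and they obtain a $(1-1/e)$-approximation for identical actions and concave costs. We give each action its own detection probability at each inspection post, and we charge the follower a penalty at every post that detects it. We prove that every coordinated strategy can be replaced by an independent one that keeps at least $3/4$ of the detection probability at all posts simultaneously, and that $3/4$ is best possible. The same constant is the approximation threshold: a $(3/4-\varepsilon)$-approximation can be computed in polynomial time, whereas every fixed ratio above $3/4$ is NP-hard, even on series-parallel networks. When all detection probabilities are zero or one, a case that covers concave costs with deployment restrictions, we attain $3/4$ exactly. In that case, a shared random signal with $K$ values recovers a fraction $1-1/K$ of the coordinated optimum, and the loss $1/K$ is asymptotically optimal. Our negative results use actions with different admissible locations.

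**Keywords:** networks/graphs • interdiction • approximation algorithms • correlation gap • team games

## 1. Introduction and Motivation

An agency that guards a network benefits from being unpredictable. When it has several patrols, the best way to randomize is to draw one joint deployment each day and tell every patrol its part. Such a plan requires the patrols to share a secret draw. A simpler plan gives each patrol a probability distribution and lets it draw its own location. Independent draws waste effort, however: two patrols sometimes meet at one location while another location stands empty.

Holzmann and Smith (2021) study independent draws in the shortest path interdiction problem with randomized strategies (SPIP-RS). For concave arc costs, they prove NP-hardness and give a $(1-1/e)$-approximation. They propose approximability as a subject for further work.

The constant $1-1/e$ is what survives, in the worst case, when correlation is removed and the marginal probabilities are left unchanged. A planner who knows that the patrols will act independently is free to choose different marginals. We ask how much this freedom is worth when the patrols differ in where they can go and in how well they detect. We also ask how much of the remaining loss a little shared randomness can repair.

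Section 1.1 states the model, and Section 1.2 discusses earlier work. Section 1.3 contains two preliminary lemmas, and Section 1.4 summarizes the results.

### 1.1. Problem Description and Formulation

Let $G=(\mathcal N,\mathcal A)$ be a directed network containing a path from $s$ to $t$. Arc $a$ has a base cost $c_a^0\ge0$ and a set $\mathcal P_a$ of inspection *posts*. These sets are disjoint, and $\mathcal P$ is their union. Post $p$ has a penalty $w_p\ge0$.

The leader has actions $\mathcal H=\{1,\dots,b\}$. A *deployment* sends each action to at most one post. Action $h$, when placed at $p$, detects the follower with probability $q_{hp}\in[0,1]$, independently of the other actions. A set $S$ of actions at $p$ therefore detects with probability
$$f_p(S)=1-\prod_{h\in S}(1-q_{hp}).$$
All data are rational. An instance is *reliable* if every $q_{hp}$ is zero or one. In that case, we call $h$ *admissible* at $p$ when $q_{hp}=1$.

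A *strategy* is a probability distribution over deployments. Its *coverage* of $p$ is $v_p=\mathrm E f_p(S_p)$, where $S_p$ is the random set of actions at $p$. The follower knows the strategy but not its outcome. It chooses a path and pays the base costs, together with the penalty of each post that detects it. The value $z(\mathbf v)$ of the strategy is thus the shortest $s$–$t$ distance under the lengths $c_a^0+\sum_{p\in\mathcal P_a}w_pv_p$.

We compare three kinds of strategies.

- An *independent* strategy is given by a matrix $Y$ in $\mathfrak X=\{X\in\mathbb R_+^{\mathcal H\times\mathcal P}:\sum_p x_{hp}\le1\ \forall h\}$. Action $h$ goes to $p$ with probability $y_{hp}$, independently of the others. Hence $v_p=1-\prod_h(1-q_{hp}y_{hp})$.
- A *$K$-signal* strategy is a mixture of at most $K$ independent strategies. The actions observe a common signal, hidden from the follower, and then draw independently.
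- A *coordinated* strategy is an arbitrary distribution over deployments.

Their optimal values are $z_1\le z_K\le z_\infty$. The *heterogeneous SPIP-RS* is the problem of finding an optimal independent strategy.

**Example 1.** Take three parallel arcs with base cost zero, carrying posts $0,1,2$ of penalty one. There are two reliable actions. Action 1 is admissible at posts 0 and 1, and action 2 at posts 1 and 2.

*Case 1.* A coordinated leader leaves a uniformly random post empty and obtains $2/3$.

*Case 2.* Independent draws with the same marginals cover the middle post with probability only $5/9$. If each action instead visits its outer post with probability $u$, the value is $\min\{u,1-u^2\}$. The best choice gives $(\sqrt5-1)/2\approx0.618$.

### 1.2. Literature Review

Fulkerson and Harding (1977) treat continuous shortest path interdiction, and Israeli and Wood (2002) treat the discrete problem. Lee (2017) rules out constant-factor approximations for the latter under the Unique Games Conjecture. Washburn and Wood (1995) and Bertsimas et al. (2016) study mixed interdiction strategies, and Cormican et al. (1998) allow actions to fail. The function $f_p$ is the classical objective of target assignment (Manne 1958).

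The closest work is that of Holzmann and Smith (2021). Their algorithm assigns the integer parts of a linear programming solution deterministically and spreads the fractional parts evenly over the remaining actions. This step requires the actions to be interchangeable.

An optimal independent strategy is a team-maxmin strategy in the sense of von Stengel and Koller (1997). Basilico et al. (2017) show that, in general games, independence can cost a factor exponential in the team size. Jiang et al. (2013) study the corresponding loss in security games. For monotone submodular functions such as $f_p$, keeping the marginals preserves a fraction $1-1/e$ of the value (Călinescu et al. 2007, Agrawal et al. 2012). To our knowledge, this correlation gap bound is the best published guarantee for our model. Feige and Vondrák (2010) exceed $1-1/e$ in allocation problems, but their rounding is correlated across items.

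We borrow several techniques. The structure of extreme assignments comes from Lenstra et al. (1990). It also underlies the $3/4$-approximation of Chakrabarty and Goel (2010) for budgeted allocation, which maximizes a sum over deterministic assignments. Goemans and Williamson (1994) alter linear programming probabilities before rounding binary variables independently, and obtain $3/4$ for maximum satisfiability. The obstruction in Lemma 3 is related to the threshold $1/4$ of the local lemma on paths (Shearer 1985). Lemma 4 adapts the recursive substitution used by Kasperski and Zieliński (2009) for min-max shortest paths.

### 1.3. Preliminaries

The function $z$ is nonnegative, nondecreasing, and concave. Therefore, for $\alpha\in[0,1]$,
$$\mathbf v'\ge\alpha\mathbf v\quad\Longrightarrow\quad z(\mathbf v')\ge(1-\alpha)z(\mathbf 0)+\alpha z(\mathbf v)\ge\alpha z(\mathbf v).\tag{1}$$
It thus suffices to prove guarantees one post at a time.

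In the concave SPIP-RS, actions choose arcs. An arc that receives $\tau$ actions costs $c_a(\tau)$, where $c_a$ is nonnegative, nondecreasing, and concave. We add *deployment restrictions* by confining action $h$ to a nonempty set $\mathcal A_h\subseteq\mathcal A$. Holzmann and Smith consider the case $\mathcal A_h=\mathcal A$.

**Lemma 1.** *Every concave SPIP-RS instance with deployment restrictions can be transformed in polynomial time into a reliable instance with the same coordinated optimum. Every $K$-signal strategy for the new instance yields a $K$-signal strategy of at least the same value for the original one.*

**Proof.** Give arc $a$ the base cost $c_a(0)$ and $b$ posts, the $j$th of which has penalty $c_a(j)-c_a(j-1)$. Make $h$ admissible at these posts exactly when $a\in\mathcal A_h$.

If an original deployment puts $\tau$ actions on $a$, placing them at the first $\tau$ posts reproduces the cost $c_a(\tau)$. Conversely, $\tau$ actions cover at most $\tau$ posts of $a$. The penalties are nonincreasing, so these posts contribute at most $c_a(\tau)-c_a(0)$. Hence no cost decreases if each action goes to the arc of its post, with idle or inadmissibly placed actions sent anywhere in $\mathcal A_h$. This conversion treats each action separately, so it preserves independence given the signal. □

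The *support* of $X\in\mathfrak X$ is the bipartite graph of pairs $(h,p)$ with $x_{hp}>0$.

**Definition 1 (Oriented Assignment).** An *oriented assignment* is a matrix $X\in\mathfrak X$ in which each support pair is labeled *favored* or *unfavored*. Each action must belong to at most one favored pair, and each post to at most one unfavored pair.

**Lemma 2.** *Let $\pi_{hp}\ge0$ and $g_p\ge0$, and suppose that some $X\in\mathfrak X$ satisfies $\sum_h\pi_{hp}x_{hp}\ge g_p$ for all $p$. Then some oriented assignment satisfies all these constraints with equality and has $x_{hp}=0$ whenever $\pi_{hp}=0$. For rational data, it can be found in polynomial time. If every $\pi_{hp}$ is zero or one, its support is a forest.*

**Proof.** The matrices in $\mathfrak X$ that satisfy the stated equalities and zero conditions form a polytope. It is nonempty, since we can zero the irrelevant entries of $X$ and scale down its columns. Take a vertex.

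Form a matrix with a row for each action, a row for each post, and a column for each support pair $(h,p)$. That column has entry $1$ in row $h$ and entry $\pi_{hp}$ in row $p$. The columns are linearly independent, because a dependence would let us perturb the vertex in both directions. Thus any $k$ support pairs have at least $k$ endpoints.

By Hall's theorem, the pairs can be matched to distinct endpoints of their own. Call a pair favored if it is matched to its action. This gives the orientation. If the weights are zero or one, the alternating sum of the columns around a cycle vanishes, so the support has no cycle. □

Given an oriented assignment $X$ and $\beta\in[0,1]$, define $Y=Y(X,\beta)$ by
$$y_{hp}=\begin{cases}\beta x_{hp}+1-\beta&\text{if $(h,p)$ is favored,}\\ \beta x_{hp}&\text{otherwise.}\end{cases}\tag{2}$$
Each action has at most one favored pair, so $Y\in\mathfrak X$. At any post, at most one action has its probability reduced.

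### 1.4. Contribution and Overview

Our main result is that $3/4$ is both the worst-case value of $z_1/z_\infty$ and, unless $\mathrm P=\mathrm{NP}$, the approximation threshold of the heterogeneous SPIP-RS.

Section 2 treats reliable instances. It shows that $3/4$ cannot be exceeded (Theorem 1) and can be attained in polynomial time (Theorem 2). By Lemma 1, the algorithm also improves the ratio of Holzmann and Smith in their own model. The hardness proof is a direct reduction from 3SAT and needs neither the PCP theorem nor the Unique Games Conjecture. It does need deployment restrictions, and we do not claim that $3/4$ is optimal for identical actions.

Section 3 proves the guarantee for arbitrary detection probabilities (Theorem 3). Here the natural linear relaxation can overestimate even $z_\infty$ by a factor approaching $e/(e-1)$. We show that two further inequalities per post suffice.

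Section 4 returns to reliable instances and shows that the worst-case relative loss with $K$ signals is $(1-o(1))/K$ (Theorems 4 and 5). Asymptotically, each additional shared random bit halves the loss. Section 5 concludes.

## 2. The Reliable Case

We prove the negative results in Section 2.1 and give the matching algorithm in Section 2.2.

### 2.1. Complexity

In all our hardness constructions, base costs are zero and each arc carries one post of penalty one.

A *chain* consists of posts $0,\dots,n$ and actions $1,\dots,n$, where action $i$ is admissible exactly at posts $i-1$ and $i$. No other action is admissible at these posts.

**Lemma 3.** *For each post of a chain, some deployment covers all the other posts. Under every $K$-signal strategy, some post of the chain has coverage at most $1-1/(4K)$.*

**Proof.** To omit post $i$, send action $h$ to post $h-1$ if $h\le i$, and to post $h$ otherwise.

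Now consider an independent strategy. Let $u_i$ be the probability that action $i$ goes to post $i$, and set $u_0=0$ and $u_{n+1}=1$. Post $i$ is uncovered with probability at least $(1-u_i)u_{i+1}$. For the last index $i$ with $u_i\le1/2$, this product is at least $1/4$.

For a $K$-signal strategy, apply this argument to the most likely signal, whose probability is at least $1/K$. □

A leader can therefore choose which post of a chain is weak, but cannot avoid having one. The next lemma makes it hard to keep the weak posts from lining up along a path.

**Lemma 4.** *Fix an integer $D\ge1$. From a 3SAT formula one can construct, in polynomial time, a series-parallel network $G_D$ in which every $s$–$t$ path has $2^D$ arcs. The arcs are partitioned into blocks of size $3^D$, and the following statements hold.*

*(a) If the formula is satisfiable, some arc set contains exactly one arc from each block and at most one arc from each $s$–$t$ path.*

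*(b) If the formula is unsatisfiable, every arc set that meets all blocks contains an $s$–$t$ path.*

**Proof.** We may assume that each clause has three literals and that each variable occurs with both signs.

To build $G_1$, create a node $i$ for each variable. Add an arc $(s,i)$ for each positive occurrence of the variable and an arc $(i,t)$ for each negative occurrence. The three occurrences in a clause form a block. Choosing one true literal per clause proves (a). For (b), an arc set that meets all blocks and contains no path selects no two complementary literals, so it yields a satisfying assignment.

Suppose that $G_D$ has been built and has $M_D$ blocks. Replace each arc $e$ of $G_1$ by a copy of $G_D$, and write $(e,f)$ for the copy of arc $f$. For each block $\{e_1,e_2,e_3\}$ of $G_1$ and each ordered triple $(B_1,B_2,B_3)$ of blocks of $G_D$, form the set
$$\{(e_i,f):i\in\{1,2,3\},\ f\in B_i\}.\tag{3}$$
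Each arc $(e,f)$ belongs to $M_D^2$ of these sets. Replace it by that many parallel arcs, one for each set. The sets then become disjoint, and they are the blocks of $G_{D+1}$.

The new network is series-parallel, with the required path lengths and block sizes. Since $M_{D+1}=M_1M_D^3$, its size is polynomial for fixed $D$.

For (a), let $T_1$ and $T_D$ be the sets given by induction. Select all copies of the arcs $(e,f)$ with $e\in T_1$ and $f\in T_D$. Each block (3) contains exactly one selected arc. An $s$–$t$ path traverses two copies of $G_D$. At most one of them replaces an arc of $T_1$, and within that copy the path meets at most one selected arc.

For (b), let $T$ meet all blocks of $G_{D+1}$. Let $T^e$ be the set of arcs $f$ such that $T$ contains a copy of $(e,f)$. Call $e$ *full* if $T^e$ meets all blocks of $G_D$.

Every block $\{e_1,e_2,e_3\}$ contains a full arc. Otherwise we could choose each $B_i$ disjoint from $T^{e_i}$, and $T$ would miss the block (3). By (b) for $G_1$, two full arcs $e,e'$ form an $s$–$t$ path. By (b) for $G_D$, both $T^e$ and $T^{e'}$ contain paths. Joining them gives a path in $T$. □

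**Theorem 1.** *Fix $\alpha>3/4$. Some reliable instance has $z_1<\alpha z_\infty$, and finding an independent strategy of value at least $\alpha z_1$ is NP-hard. Both statements hold on series-parallel networks with arc costs $\min\{\tau,1\}$ and two admissible arcs per action.*

**Proof.** Put the posts of a chain on $n+1$ parallel arcs. Omitting a uniformly random post gives $z_\infty\ge n/(n+1)$, whereas Lemma 3 gives $z_1\le3/4$. Taking $n$ large proves the first statement.

For the second, choose $D$ with $\alpha(1-2^{-D})>3/4$. Construct $G_D$, and turn the posts of each block into a chain with its own actions.

If the formula is satisfiable, omit exactly the posts on the arcs given by Lemma 4(a). This deterministic deployment has value at least $2^D-1$.

If the formula is unsatisfiable, take any independent strategy. By Lemma 3, the arcs with coverage at most $3/4$ meet all blocks. They contain a path by Lemma 4(b), so the value is at most $\frac34\,2^D$.

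The value of an independent strategy can be computed in polynomial time. Hence an $\alpha$-approximation would decide satisfiability. □

For any fixed $K$, the same proof excludes ratios above $1-1/(4K)$ for $K$-signal strategies. Section 4 sharpens this bound for large $K$.

### 2.2. Polynomial-Time Approximation Algorithm

Consider the linear program
$$\begin{aligned}
\max\quad&d_s\\
\text{s.t.}\quad&d_i-d_j\le c_a^0+\sum_{p\in\mathcal P_a}w_pv_p&&\forall a=(i,j)\in\mathcal A,\\
&\sum_{h\in\mathcal H}q_{hp}x_{hp}\ge v_p&&\forall p\in\mathcal P,\\
&d_t=0,\quad \mathbf v\in[0,1]^{\mathcal P},\quad X\in\mathfrak X.
\end{aligned}\tag{4}$$
By the union bound, the marginals and coverage of any strategy satisfy the constraints on $X$ and $\mathbf v$. An optimal solution of (4) therefore has $z(\mathbf v)\ge z_\infty$.

**Theorem 2.** *For reliable instances, and for the concave SPIP-RS with or without deployment restrictions, an independent strategy of value at least $\frac34z_\infty$ can be computed in polynomial time.*

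**Proof.** By Lemma 1, it suffices to treat reliable instances. Solve (4), and apply Lemma 2 with $\pi_{hp}=q_{hp}$ and $g_p=v_p$. Return $Y(X,3/4)$, where $X$ is the resulting oriented assignment.

Fix a post. Let $x_0$ be its unfavored entry, with $x_0=0$ if there is none. Let $x_1,\dots,x_k$ be its favored entries, and let $\sigma$ be their sum. Then $x_0+\sigma=v_p\le1$.

The identity $4-3(1-x)(1+3x)=(1-3x)^2$ gives $\frac34(1-x)\le1/(1+3x)$ for $x\ge0$. Hence the post is uncovered with probability
$$\Bigl(1-\frac34x_0\Bigr)\prod_{i=1}^k\frac34(1-x_i)\le\frac{1-\frac34x_0}{1+3\sigma}\le1-\frac34v_p.$$
The last inequality holds because
$$\Bigl(1-\frac34v_p\Bigr)(1+3\sigma)-\Bigl(1-\frac34x_0\Bigr)=\frac94\sigma(1-v_p)\ge0.$$
The theorem follows from (1). □

## 3. The General Case

Relaxation (4) is too weak when actions can fail. With one post and $b$ actions of detection probability $1/b$, it permits coverage one. No strategy attains more than $1-(1-1/b)^b$.

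We therefore need weights that give less credit to unreliable actions. Lemma 2 preserves only one weighted sum per post, so that single sum must certify the guarantee. Section 3.1 constructs three weight functions, and Section 3.2 chooses among them according to the coverage required.

### 3.1. Valid Inequalities

Throughout this section, let
$$\beta=\frac{1+\ln2}{2},\qquad\gamma=1-\beta,\qquad\varphi(\mu)=\mu-1-\ln\mu\ge0.$$
Applying $\ln r\le r-1$ with $r=\mu(1-u)$ gives
$$-\ln(1-u)\ge\mu u-\varphi(\mu)\qquad\text{for }u\in[0,1],\ \mu>0,\tag{5}$$
where $-\ln0=+\infty$. For $q\in[0,1]$, define
$$\omega(q)=\inf_{0<x\le1}\frac{-\ln\bigl(1-q(\gamma+\beta x)\bigr)}{x}.\tag{6}$$
Under (2), a favored entry $x$ with detection probability $q$ contributes at least $\omega(q)x$ to the negative logarithm of the miss probability. Finally, set
$$(\lambda_1,\theta_1)=(1,1),\qquad(\lambda_2,\theta_2)=(1.44,\,1.09),\qquad(\lambda_3,\theta_3)=(2\beta,\,1.45),$$
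$$\ell_j(q)=1-\theta_j(1-q),\qquad\pi_j(q)=\min\{q,\ \omega(q)/\lambda_j\}.$$

**Lemma 5.** *For $q\in[0,1]$ and $j=1,2,3$, we have $\pi_j(q)\ge\ell_j(q)$. Moreover, $\pi_1(q)=q$.*

**Proof.** Since $\theta_j\ge1$, we have $q\ge\ell_j(q)$. It remains to show that $\omega\ge\lambda_j\ell_j$. The inequalities $-\ln(1-u)\ge u$ and $\gamma+\beta x\ge x$ give $\omega(q)\ge q$, which settles $j=1$.

For $\mu\in[1,2]$, let
$$Q(\mu)=\frac{\varphi(\mu)}{\gamma\mu},\qquad\Omega(\mu)=\frac{\beta\varphi(\mu)}{\gamma}.$$
We have $Q'(\mu)=\ln\mu/(\gamma\mu^2)$ and $\varphi(2)=2\gamma$. Thus $Q$ increases from $0$ to $1$. If $q=Q(\mu)$, then (5) gives
$$-\ln\bigl(1-q(\gamma+\beta x)\bigr)\ge\mu q\gamma+\mu q\beta x-\varphi(\mu)=\Omega(\mu)x.$$
Hence $\omega\ge\Omega\circ Q^{-1}$.

The function $\Omega\circ Q^{-1}$ is convex, because its slope
$$\frac{\Omega'(\mu)}{Q'(\mu)}=\beta\mu\,\frac{\mu-1}{\ln\mu}$$
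increases with $\mu$. Therefore $\omega$ lies above each of its tangent lines.

At $\mu=2$, the tangent is $2\beta\bigl(1-(1-q)/\ln2\bigr)$. Since $1/\ln2<1.45$, this settles $j=3$.

At $\mu=3/2$, we have $Q=0.4107\ldots$ and $\Omega=0.5216\ldots$, and the slope is $1.5659\ldots$. On $[0,1]$, this tangent is at least $1.444-1.566(1-q)$. That exceeds $\lambda_2\ell_2(q)=1.44-1.5696(1-q)$, which settles $j=2$. □

**Lemma 6.** *The marginals $x_{hp}=\Pr(h\in S_p)$ and the coverage $\mathbf v$ of every strategy satisfy*
$$\sum_{h\in\mathcal H}\pi_j(q_{hp})\,x_{hp}\ge\ell_j(v_p)\qquad\forall p\in\mathcal P,\ j=1,2,3.\tag{7}$$

**Proof.** Substitute $q=1-e^{-W}$, where $W\ge0$. The function $1-e^{-W}$ is nonnegative and concave in $W$. So is $-\ln(1-y+ye^{-W})$, for each $y\in[0,1]$.

It follows that $\pi_j(1-e^{-W})$ is an infimum of nonnegative concave functions. It is therefore nonnegative and concave, and hence subadditive in $W$. The values of $W$ add when actions are combined at a post, so every set $S$ satisfies
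$$\sum_{h\in S}\pi_j(q_{hp})\ge\pi_j(f_p(S))\ge\ell_j(f_p(S)).$$
If some $h\in S$ has $q_{hp}=1$, the first inequality holds directly, since then $f_p(S)=1$. Take $S=S_p$ and take expectations. Because $\ell_j$ is affine, we obtain (7). □

### 3.2. Rounding and Approximation

Define $j(v)=1$ for $v\in[0,0.5]$, $j(v)=2$ for $v\in(0.5,0.85]$, and $j(v)=3$ for $v\in(0.85,1]$.

**Lemma 7.** *Let $X$ be an oriented assignment, let $p$ be a post, and let $v\in[0,1]$ and $j=j(v)$. If $\sum_h\pi_j(q_{hp})x_{hp}\ge\ell_j(v)$, then $Y(X,\beta)$ gives $p$ coverage at least $3v/4$.*

**Proof.** Let $L=-\sum_h\ln(1-q_{hp}y_{hp})$. The coverage is $1-e^{-L}$, so we must prove that $L\ge-\ln(1-3v/4)$.

By (6), a favored pair contributes at least $\lambda_j\pi_j(q_{hp})x_{hp}$ to $L$. For an unfavored pair, (5) with $\mu=\lambda_j/\beta$ gives
$$-\ln(1-\beta q_{hp}x_{hp})\ge\lambda_jq_{hp}x_{hp}-\varphi(\lambda_j/\beta)\ge\lambda_j\pi_j(q_{hp})x_{hp}-\varphi(\lambda_j/\beta).$$
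There is at most one unfavored pair at $p$. Summing over the actions yields
$$L\ge\lambda_j\ell_j(v)-\varphi(\lambda_j/\beta).\tag{8}$$
When $j=1$, we also have $L\ge\sum_hq_{hp}y_{hp}\ge\beta v$.

The constants in (8) satisfy $\varphi(1/\beta)<0.015$, $\varphi(1.44/\beta)<0.170$, and $\varphi(2)=2\gamma$. Table 1 lists the resulting lower bounds on four intervals. Each bound is affine in $v$, whereas $-\ln(1-3v/4)$ is convex. It therefore suffices to compare them at the endpoints, as the table does. □

**Table 1.** Endpoint Comparisons for Lemma 7

| Interval | Lower bound on $L$ | Bound at the endpoints (rounded down) | $-\ln(1-3v/4)$ at the endpoints (rounded up) |
|---|---|---|---|
| $[0,\,0.1]$ | $\beta v$ | $0,\ \ 0.084$ | $0,\ \ 0.078$ |
| $[0.1,\,0.5]$ | $v-0.015$ | $0.085,\ \ 0.485$ | $0.078,\ \ 0.471$ |
| $[0.5,\,0.85]$ | $1.44\,\ell_2(v)-0.170$ | $0.485,\ \ 1.034$ | $0.471,\ \ 1.015$ |
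| $[0.85,\,1]$ | $2\beta\,\ell_3(v)-2\gamma$ | $1.018,\ \ \ln4$ | $1.015,\ \ \ln4$ |

**Theorem 3.** *Consider the heterogeneous SPIP-RS with arbitrary detection probabilities.*

*(a) For every strategy with coverage $\mathbf v$, some independent strategy has coverage at least $\frac34v_p$ at every post $p$. In particular, $z_1\ge\frac34z_\infty$.*

*(b) For every fixed $\varepsilon>0$, an independent strategy of value at least $(\frac34-\varepsilon)z_\infty$ can be computed in polynomial time.*

*(c) The constant in (a) is best possible. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees value $\alpha z_1$ for a fixed $\alpha>3/4$.*

**Proof.** (a) Let $j_p=j(v_p)$. By Lemma 6, we may apply Lemma 2 with weights $\pi_{j_p}(q_{hp})$ and right-hand sides $\max\{0,\ell_{j_p}(v_p)\}$. Lemma 7 then applies at every post of the resulting oriented assignment. The bound on $z_1$ follows from (1).

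(b) For each coefficient $\pi=\pi_j(q_{hp})$, compute a rational $\tilde\pi\in[\pi,(1+\varepsilon)\pi]$. This takes polynomial time. Indeed, values $x<\gamma/2$ make the ratio in (6) at least $2q\ge\lambda_jq$, so they do not affect $\pi_j$. The numerator in (6) is nondecreasing in $x$, so a sufficiently fine geometric grid on $[\gamma/2,1]$ gives the required accuracy.

Add the inequalities (7), with coefficients $\tilde\pi$, to (4). They remain valid because $\tilde\pi\ge\pi$. An optimal solution thus has $z(\mathbf v)\ge z_\infty$.

Put $\mathbf v'=\mathbf v/(1+\varepsilon)$ and $j_p=j(v'_p)$. Apply Lemma 2 with weights $\tilde\pi_{j_p}(q_{hp})$ and right-hand sides $\max\{0,\ell_{j_p}(v_p)\}$. The resulting oriented assignment satisfies
$$\sum_h\pi_{j_p}(q_{hp})x_{hp}\ge\frac{\ell_{j_p}(v_p)}{1+\varepsilon}\ge\ell_{j_p}(v'_p),$$
where the last step uses $\ell_j(0)\le0$. By Lemma 7, $Y(X,\beta)$ has coverage at least $\frac34\mathbf v'$.

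Finally, round the entries of $Y$ down to rationals, losing a factor of at most $1+\varepsilon$ in each. The coverage loses at most the same factor, because $1-\prod_h(1-rq_{hp}y_{hp})$ is concave in $r\in[0,1]$ and vanishes at zero. By (1), the value is at least $\frac34(1+\varepsilon)^{-2}z_\infty$. Rescaling $\varepsilon$ proves (b).

(c) This is Theorem 1. □

The coverage statement in (a) does not involve the network. It gives the same guarantee for any objective that is a nonnegative, nondecreasing, concave function of coverage. Examples include a follower who chooses a spanning tree and a population of followers with different origins.

## 4. Shared Randomness in the Reliable Case

We now let the actions share a signal with $K$ values. Section 4.1 shows that a loss of almost $1/K$ is unavoidable for large $K$. Section 4.2 gives an algorithm that loses at most $1/K$.

### 4.1. Complexity

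A *star* has a hub post, $n$ leaf posts, and $n$ actions. Each action is admissible exactly at the hub and at its own leaf. No other action is admissible at these posts.

**Lemma 8.** *Let $D\ge2$, $\delta=2^{-D}$, and $K\ge2^De^{12^D}$. Under every $K$-signal strategy, a star with $n=3^DK$ leaves has a post with coverage at most $1-(1-2\delta)/K$.*

**Proof.** Let $\eta=(1-2\delta)/K$, and suppose that every post is uncovered with probability less than $\eta$. Let $\rho_k$ be the probability of signal $k$, and let $u_{hk}$ be the probability that action $h$ goes to the hub under that signal. The leaves require $\sum_k\rho_ku_{hk}<\eta$ for each $h$.

Call signal $k$ *heavy* if $\rho_k\ge(1-\delta)/K$. The heavy signals have total probability $R\ge\delta$. For a heavy signal,
$$u_{hk}\le\frac{1-2\delta}{1-\delta}\le1-\delta,\qquad\text{so}\qquad1-u_{hk}\ge e^{-u_{hk}/(1-u_{hk})}\ge e^{-u_{hk}/\delta}.$$
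By Jensen's inequality, the hub is uncovered with probability at least
$$\sum_{k\text{ heavy}}\rho_k\exp\Bigl(-\frac1\delta\sum_hu_{hk}\Bigr)\ge R\exp\Bigl(-\frac{n\eta}{\delta R}\Bigr)\ge\delta e^{-12^D}\ge\frac1K.$$
This exceeds $\eta$, a contradiction. □

**Theorem 4.** *For every $\varepsilon\in(0,1)$, there is a $K_0$ such that the following holds for each fixed $K\ge K_0$, with $\alpha=1-(1-\varepsilon)/K$. Some reliable instance has $z_K<\alpha z_\infty$. Moreover, finding a $K$-signal strategy of value at least $\alpha z_K$ is NP-hard on reliable series-parallel instances.*

**Proof.** Choose $D$ with $\delta=2^{-D}\le\varepsilon/4$, and take $K$ as in Lemma 8. Then
$$\alpha\Bigl(1-\frac\delta K\Bigr)\ge1-\frac{1-3\delta}K>1-\frac{1-2\delta}K.\tag{9}$$

First put the posts of the star of Lemma 8 on parallel arcs. Any one post can be omitted while all the others are covered. Thus $z_\infty\ge1-1/(n+1)\ge1-\delta/K$. Lemma 8 and (9) give $z_K<\alpha z_\infty$.

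For hardness, replace each arc of $G_D$ by $K$ parallel arcs carrying leaf posts. In each block, add one more arc parallel to the block's first arc, and let it carry a hub. Turn the posts of each block into a star with its own actions.

If the formula is satisfiable, select arcs as in Lemma 4(a), and use $K$ equally likely signals. Under signal $k$, the action of the $k$th leaf of each selected arc goes to its hub. Every other action goes to its leaf. The leaves of selected arcs have coverage $1-1/K$, and all other posts have coverage one. Hence $z_K\ge2^D-1/K=2^D(1-\delta/K)$.

If the formula is unsatisfiable, take any $K$-signal strategy. Mark an arc of $G_D$ if one of its replacements has coverage at most $1-(1-2\delta)/K$, counting each hub as a replacement of its block's first arc. The marked arcs meet all blocks by Lemma 8, so they contain a path. Hence $z_K\le2^D(1-(1-2\delta)/K)$.

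By (9), an $\alpha$-approximation distinguishes the two cases. □

### 4.2. Polynomial-Time Approximation Algorithm

**Theorem 5.** *Let $K\ge2$. For reliable instances, and for the concave SPIP-RS with deployment restrictions, a $K$-signal strategy of value at least $(1-1/K)z_\infty$ can be computed in time polynomial in the input size and $K$.*

**Proof.** By Lemma 1, it suffices to treat reliable instances. Solve (4), and use Lemma 2 to obtain an assignment $X$ on admissible pairs whose support is a forest and whose column sums are $v_p$. Put $r_{hp}=(K-1)x_{hp}$.

We use $K$ equally likely signals. Root each nontrivial tree at an action and process it from the root downward. Isolated posts have $v_p=0$ and need no attention.

*Processing an action $h$.* If $h$ has a parent post $p$, that post has already reserved $\lceil r_{hp}\rceil$ signals, under which $h$ goes to $p$ with certainty. The number of remaining signals is
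$$K-\lceil r_{hp}\rceil\ge K-1-r_{hp}\ge\sum_{p'\text{ child of }h}r_{hp'}.$$
At a root, all $K$ signals remain.

Following the wraparound rule of McNaughton (1959), represent the remaining signals by consecutive unit intervals. Give the children $p'$ consecutive segments of lengths $r_{hp'}$. Under a given signal, $h$ goes to $p'$ with probability equal to the length of the overlap between the signal's interval and the segment of $p'$. Each child thus receives $K$ probabilities that sum to $r_{hp'}$, and at most two of them lie strictly between zero and one.

*Processing a post $p$.* Sort the signals in nondecreasing order of the probability received from the parent action. Reserve $\lceil r_{hp}\rceil$ consecutive signals for each child action $h$ in turn, starting at the beginning of this order and wrapping around if necessary.

To bound the coverage of $p$, we sum its conditional coverage over the $K$ signals.

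*Case 1: Every reserved signal has parent probability zero.* Some signal has positive parent probability, so the reservations did not wrap around and are disjoint. The sum is therefore at least $\sum_hr_{hp}=(K-1)v_p$.

*Case 2: Some reserved signal has positive parent probability.* Then all signals with parent probability zero are reserved, and so is the first signal with positive parent probability. At most one unreserved signal has parent probability below one. The sum is therefore at least $K-1\ge(K-1)v_p$.

In both cases, the coverage is at least $(1-1/K)v_p$. The theorem follows from (1). □

## 5. Conclusion and Future Work

We have determined the worst-case cost of independent randomization for heterogeneous actions with arbitrary detection probabilities. A leader who redesigns the marginal probabilities can keep three quarters of any coordinated coverage. No larger fraction can be guaranteed, and exceeding this ratio is NP-hard even relative to the best independent strategy. For reliable actions, a shared signal with $K$ values reduces the worst-case loss to $(1-o(1))/K$.

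Several questions remain. Our model covers concave costs with reliable actions, and it covers unreliable actions assigned to individual posts. It does not cover a general concave function of the random number of successful actions on an arc, and we do not know whether $3/4$ persists there. Our hardness proof uses paths whose length grows as the ratio approaches $3/4$, so networks of parallel arcs may admit better approximations. Finally, the exact loss for each fixed $K\ge2$ is open, as is the value of shared signals when actions can fail.
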